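# Moduli Selection in the Robust Chinese Remainder Theorem: Short Proofs for Two to Four Moduli and for the Two-Moduli Layered Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Gan, Liu and Hu gave two design theorems for the Robust Chinese Remainder Theorem (RCRT) with moduli $m_i=m\Gamma_i$, where the $\Gamma_i$ are pairwise coprime. The first maximizes the scaling factor $m$ for $L=2,3,4$ moduli under a range requirement and a modulus bound. The second constructs a Fibonacci-like family of pairs with $K$ robust layers, computes their dynamic ranges, and optimizes within that family. We give short, self-contained proofs of both. For the first, the product constraint implies a linear one, and this leaves only three exceptional quartets to test. For the second, every dynamic range is read from one run of the extended Euclidean algorithm. The printed statements need three corrections, each shown by a counterexample: one table row fails on one residue class, the optima for small ranges are not unique, and the layer formulas require a positive multiplier. All other assertions of the two theorems are proved as stated.

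**Index Terms:** Chinese Remainder Theorem, moduli selection, dynamic range, Euclidean algorithm.

## I. Introduction

The Chinese Remainder Theorem (CRT) recovers a number from its remainders, but a small error in one remainder can destroy the result. The robust CRT of Wang and Xia [2] uses moduli with a common factor $m$ and tolerates errors below $m/4$ in all remainders at once. With two moduli, larger errors can be tolerated on shorter ranges [3]–[5], which gives a sequence of decoding layers.

Yan, Gan, Liu and Hu [1] asked how the moduli should be chosen. Their Theorem 1 finds optimal sets of two, three and four moduli. For four moduli the answer is a table of twelve rows, and optimality is argued nearly row by row, by comparing cubic products. Their Theorem 2 gives a layered design for two moduli. Its proof imports a recovery theorem from [4] and a range recursion from [5]. It then solves the recursion with a mixed d'Ocagne identity, two auxiliary identities and an induction split by parity.

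This paper replaces each of these arguments by one based on a single short lemma.

- **Two to four moduli.** A lower bound on the product of distinct positive integers gives a lower bound on their sum. For $L=4$, this bound and parity show that only three quartets can beat a default choice. No row of the table needs its own optimality argument.
- **Layered design for two moduli.** A classical change of basis in $\mathbb Z^2$ gives both the recovery guarantee and the exact range of every layer. We use nothing about Fibonacci numbers beyond their recurrence, and we assume no result of [1], [4] or [5].
- **Corrections.** Three assertions in the two theorems of [1] are false as printed. Remarks 1 and 3 give the counterexamples, and Theorems 1 and 2 below are the corrected statements.

Section II fixes the model and reviews earlier work. Sections III and IV present the two lemmas and the two theorems, and Section V concludes. The theorems are deduced from the lemmas in Appendices A and B.

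**Notations:** We abbreviate $b\equiv r \pmod p$ to $b\equiv r\ (p)$. Inequalities between tuples are entrywise. For an increasing tuple $\Gamma=(\Gamma_1,\dots,\Gamma_L)$, we write $\pi(\Gamma)=\Gamma_1\cdots\Gamma_{L-1}$ for the product of all entries but the last.

## II. Literature Review

A real number $x\ge0$ is written as $x=n_im_i+r_i$, with folding integers $n_i=\lfloor x/m_i\rfloor$. The decoder sees $\tilde r_i=r_i+e_i$. Recovery is *robust* if it returns all the $n_i$ correctly.

### A. Single-Layer Systems

Let $m_i=m\Gamma_i$, with $m>0$ and pairwise coprime $\Gamma_i$. Robust recovery is possible on $[0,m\Gamma_1\cdots\Gamma_L)$ when all $|e_i|<m/4$ [2]. This explains why $m$ should be maximized. It is not used in our proofs.

### B. Layered Systems

For coprime integers $2\le\Gamma_1<\Gamma_2$, put $\sigma_{-1}=\Gamma_2$ and $\sigma_0=\Gamma_1$, and run the Euclidean algorithm:

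$$\sigma_{j-1}=q_j\sigma_j+\sigma_{j+1},\qquad 0\le\sigma_{j+1}<\sigma_j. \tag{1}$$

It ends with $\sigma_{K+1}=1$ and $\sigma_{K+2}=0$. The pair is then said to have $K$ robust layers.

**Definition 1 (Dynamic range of a layer).** For $1\le j\le K+1$, the breakpoint $P_j$ is the largest $P$ such that some decoder recovers $(n_1,n_2)$ for all $x\in[0,P)$ and all errors with $|e_1-e_2|<m\sigma_j/2$.

Parhami [3] introduced decoding to the nearest line in the remainder plane. L. Xiao, Xia and Huo [4] found the exact ranges. H. Xiao, Huang, Ye and G. Xiao [5] gave a shorter derivation. They reduce the separation of two lines to separation from the origin, and obtain $P_j=mN_j$ by an induction with two parity cases, where

$$N_{-1}=\Gamma_1,\quad N_0=\Gamma_2,\quad N_j=N_{j-2}+q_j(N_{j-1}-\sigma_j). \tag{2}$$

Guo and Xia [6] recently characterized the range for integer moduli with a separate error bound on each remainder.

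### C. Moduli Selection and Sources of the Arguments

The designs studied here are due to [1], and we know of no other proof of its two theorems. From that paper we also keep the observation that at most one modulus is even, and the estimate used for seed selection.

Both of our lemmas use classical ideas. Lemma 1 is the tangent-line argument familiar from majorization [7]; see [8] for the related problem of maximizing a product of distinct parts. Lemma 2 restates the ranges of [4], [5] in terms of continued-fraction convergents. Its proof combines the textbook proof of Lagrange's best-approximation theorem [9, Ch. X] with nearest-line decoding [3] and the usual midpoint ambiguity argument, which also appears in [6]. The contribution here is the use of these ideas to shorten the two design theorems.

## III. Moduli Selection for Two, Three and Four Moduli

Given $m_{\max}$ and $N_{\rm th}$, the problem in [1] is to maximize $m$ over pairwise coprime integers $2\le\Gamma_1<\dots<\Gamma_L$, subject to

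$$m\Gamma_L\le m_{\max},\qquad m\Gamma_1\cdots\Gamma_L\ge N_{\rm th}.$$

For a fixed tuple, the largest value allowed by the first constraint is $m=m_{\max}/\Gamma_L$. The second constraint then reads

$$\pi(\Gamma)\ge\rho,\qquad \rho=N_{\rm th}/m_{\max}. \tag{3}$$

Call an increasing, pairwise coprime tuple of integers at least $2$ *feasible* if it satisfies (3). It is *optimal* if it has the least $\Gamma_L$ among feasible tuples.

**Lemma 1 (From products to sums).** *Let $\alpha_1<\dots<\alpha_k$ be consecutive positive integers, and let $\gamma_1<\dots<\gamma_k$ be positive integers. If $\prod\gamma_i>\prod\alpha_i$, then $\gamma_k>\alpha_k$ and $\sum\gamma_i>\sum\alpha_i$.*

*Proof.* The differences $u_i=\gamma_i-\alpha_i$ are nondecreasing, and at least one is positive. Hence $u_k>0$. Let $s$ be the first index with $u_s>0$. Then $u_i/\alpha_i\le u_i/\alpha_s$ for every $i$, because $u_i\le0$ for $i<s$ and $u_i>0$ for $i\ge s$. Therefore

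$$0<\sum_i\ln\Big(1+\frac{u_i}{\alpha_i}\Big)\le\sum_i\frac{u_i}{\alpha_i}\le\frac1{\alpha_s}\sum_iu_i.\qquad\blacksquare$$

**Theorem 1 (Optimal moduli; [1, Theorem 1], corrected).** *Let $\rho>1$.*

- ***Case $L=2$.*** *The pair $(\lceil\rho\rceil,\lceil\rho\rceil+1)$ is optimal.*
- ***Case $L=3$.*** *For $\rho\le6$, the triple $(2,3,5)$ is optimal and is the entrywise least feasible triple. For $\rho>6$, let $b\ge3$ be the least integer with $b(b-1)\ge\rho$. An optimal triple is*
$$\begin{cases}(b-1,b,b+1),& b\text{ even},\\ (b-2,b,b+1),& b\text{ odd},\ (b-2)b\ge\rho,\ 3\nmid b+1,\\ (b,b+1,b+2),&\text{otherwise}.\end{cases}$$
- ***Case $L=4$.*** *For $\rho\le30$, the quartet $(2,3,5,7)$ is optimal and is the entrywise least feasible quartet. For $\rho>30$, let $b\ge5$ be the least integer with $b(b-1)(b-2)\ge\rho$. Then every applicable row of Table II selects an optimal quartet from Table I.*

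Appendix A contains the proof.

**Table I. The quartets ($O_i$ for odd $b$, $E_i$ for even $b$).**

| Quartet | Pairs whose difference has an odd prime factor | Pairwise coprime exactly when |
|---|---|---|
| $O_1=(b-2,b-1,b,b+2)$ | $(b-1,b+2)$ | $b\not\equiv1\ (3)$ |
| $O_2=(b-2,b,b+1,b+2)$ | $(b-2,b+1)$ | $b\not\equiv2\ (3)$ |
| $E_1=(b-3,b-1,b,b+1)$ | $(b-3,b)$ | $b\not\equiv0\ (3)$ |
| $E_2=(b-3,b-1,b+1,b+2)$ | $(b-1,b+2)$, $(b-3,b+2)$ | $b\not\equiv1\ (3)$ and $b\not\equiv3\ (5)$ |
| $E_3=(b-5,b-1,b+1,b+2)$ | $(b-1,b+2)$, $(b-5,b+1)$, $(b-5,b+2)$ | $b\equiv0\ (3)$ and $b\not\equiv5\ (7)$ |
| $E_4=(b-1,b,b+1,b+3)$ | $(b,b+3)$ | $b\not\equiv0\ (3)$ |
| $E_5=(b-1,b+1,b+2,b+3)$ | $(b-1,b+2)$ | $b\not\equiv1\ (3)$ |

**Table II. The selection rule, with the row labels of [1].**

| Block | Row | Condition | Choice |
|---|---|---|---|
| A: $b$ odd | A1 | $b\not\equiv1\ (3)$ | $O_1$ |
| | A2 | $b\equiv1\ (3)$ | $O_2$ |
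| B: $b$ even, $\rho\le\pi(E_1)$ | B1 | $b\not\equiv0\ (3)$ | $E_1$ |
| | B2 | $b\equiv0\ (3)$, $b\not\equiv3\ (5)$ | $E_2$ |
| | B3.1 | $b\equiv0\ (3)$, $b\equiv3\ (5)$, $b\not\equiv5\ (7)$, $\rho\le\pi(E_3)$ | $E_3$ |
| | B3.2 | otherwise | $E_5$ |
| C: $b$ even, $\pi(E_1)<\rho\le\pi(E_2)$ | C1 | $b\not\equiv1\ (3)$, $b\not\equiv3\ (5)$ | $E_2$ |
| | C2, C3.2 | $b\equiv1\ (3)$ | $E_4$ |
| | C3.1 | $b\not\equiv1\ (3)$, $b\equiv3\ (5)$ | $E_5$ |
| D: $b$ even, $\pi(E_2)<\rho$ | D1 | $b\not\equiv0\ (3)$ | $E_4$ |
| | D2 | $b\not\equiv1\ (3)$ | $E_5$ |

**Example 1.** For $\rho=19600$ we have $b=28$ and $\pi(E_2)=19575<\rho$. Row D1 gives the optimal quartet $(27,28,29,31)$.

**Remark 1.** Theorem 1 differs from the printed statement in two ways.

1. In block D, [1] chooses $E_5$ when $b\equiv0\ (3)$ or $b\equiv3\ (5)$, and $E_4$ otherwise. This fails when $b\equiv28\ (30)$. In Example 1 it gives $(27,29,30,31)$, which is not pairwise coprime. Our overlapping rows D1 and D2 include the printed choice in every other case.
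2. In [1], the tuples $(2,3,5)$ and $(2,3,5,7)$ are called the unique optima for small $\rho$. However, $(3,4,5)$ and $(3,4,5,7)$ attain the same $m$. They are unique in being entrywise least.

## IV. Two-Moduli Design for Layered Reconstruction

### A. Dynamic Ranges from the Euclidean Algorithm

Keep the notation of (1). For $w=(a,c)\in\mathbb Z^2$, put

$$D(w)=c\Gamma_2-a\Gamma_1,\qquad H(w)=\max(a\Gamma_1,c\Gamma_2).$$

Define nonnegative vectors by

$$w_{-1}=(0,1),\quad w_0=(1,0),\quad w_{j+1}=w_{j-1}+q_jw_j\quad(0\le j\le K+1). \tag{4}$$

Each step is an elementary change of basis, so any two consecutive vectors form a basis of $\mathbb Z^2$. Since $D$ is linear, (1) and (4) give, by induction,

$$D(w_j)=(-1)^{j+1}\sigma_j\qquad(-1\le j\le K+2). \tag{5}$$

In particular, $w_{K+2}$ is primitive and nonnegative with $D(w_{K+2})=0$. Hence $w_{K+2}=(\Gamma_2,\Gamma_1)$.

**Lemma 2 (Range of a layer).** *For coprime $2\le\Gamma_1<\Gamma_2$ and $1\le j\le K+1$, we have $P_j=mH(w_{j+1})$. In particular, $P_{K+1}=m\Gamma_1\Gamma_2$.*

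*Proof.* Put $x^*=mH(w_{j+1})$. An input with folding pair $n=(n_1,n_2)$ satisfies

$$\tilde r_1-\tilde r_2=mD(n)+e_1-e_2. \tag{6}$$

*Recovery below $x^*$.* Let $0\le x<x'<x^*$ have different folding pairs $n$ and $n'$. Then $w=n'-n$ is nonzero and nonnegative, and

$$H(w)\le H(n')\le x'/m<H(w_{j+1}).$$

Write $w=uw_j+vw_{j+1}$ with integers $u,v$. If $v\ge1$, then $u\le-1$, since otherwise $w\ge w_{j+1}$. If $v\le0$, then $u\ge1$, since otherwise $w\le0$. In both cases (5) gives

$$|D(n')-D(n)|=|u\sigma_j-v\sigma_{j+1}|=|u|\sigma_j+|v|\sigma_{j+1}\ge\sigma_j.$$

Among the folding pairs that occur on $[0,x^*)$, choose the one with $mD(n)$ nearest to $\tilde r_1-\tilde r_2$. By (6), this choice is correct whenever $|e_1-e_2|<m\sigma_j/2$.

*Failure at $x^*$.* Let $w_{j+1}=(a,c)$. By (5), the numbers $x^*-am_1$ and $x^*-cm_2$ are $0$ and $m\sigma_{j+1}$ in some order. Since $\sigma_{j+1}<\Gamma_1$, they are the remainders $r_1,r_2$ of $x^*$. So the folding pair of $x^*$ is $w_{j+1}\ne0$. The observation $(r_1/2,r_2/2)$ arises both from $x^*$ and from $0$, each time with $|e_1-e_2|=m\sigma_{j+1}/2<m\sigma_j/2$. No decoder is correct for both inputs. $\blacksquare$

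**Remark 2.** The numbers $N_j=H(w_{j+1})$ are exactly those defined by (2), which is the description used in [1]. The initial values agree. By (5), the same coordinate attains $H$ at $w_{j-1}$ and at $w_{j+1}$, while at $w_j$ that coordinate gives $H(w_j)-\sigma_j$. Reading (4) in that coordinate yields (2).

### B. The Fibonacci-Like Construction

**Definition 2.** For an integer $d\ge0$, let $F_{d,0}=d$, $F_{d,1}=1$ and $F_{d,k}=F_{d,k-1}+F_{d,k-2}$ for $k\ge2$.

**Theorem 2 (Layered design; [1, Theorem 2], corrected).** *Let $K\ge1$ and $\rho>F_{1,K+2}$. For each integer $d\ge1$, put*

$$\zeta_d=\Big\lceil\frac{\rho-F_{d,K}}{F_{d,K+1}}\Big\rceil,\qquad \Gamma_1(d)=\zeta_dF_{d,K+1}+F_{d,K},\qquad \Gamma_2(d)=\Gamma_1(d)+F_{d,K+1}.$$

*(i) Suppose that $\zeta_d\ge1$, which always holds for $d\le3$. Then $\Gamma_1(d)\ge\rho$, the pair $(\Gamma_1(d),\Gamma_2(d))$ is coprime, and*

$$\sigma_j=F_{d,K+2-j}\qquad(1\le j\le K+1).$$

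*For every $m>0$, the breakpoints are $P_{K+1}=m\Gamma_1(d)\Gamma_2(d)$ and, for $1\le j\le K$,*

$$P_j=\begin{cases}m\Gamma_1(d)F_{\zeta_d,\,j+1},& j\text{ odd},\\ m\Gamma_2(d)F_{\zeta_d-1,\,j+1},& j\text{ even}.\end{cases} \tag{7}$$

*For $1\le j\le K+1$, recovery is robust on $[0,P_j)$ whenever $|e_1-e_2|<m\sigma_j/2$.*

*(ii) Every $d\ge4$ satisfies $\Gamma_2(d)>\Gamma_2(1)$. Hence, within this family, $m=m_{\max}/\Gamma_2(d)$ is maximized by one of $d=1,2,3$.*

Appendix B contains the proof.

**Remark 3.** The condition $\zeta_d\ge1$ is absent from [1], and it is necessary. The only other possible value is $\zeta_d=0$. In that case $\sigma_1<\Gamma_1(d)=F_{d,K}<F_{d,K+1}$, so the stated remainder chain is wrong. For instance, $K=2$, $\rho=6$ and $d=5$ give the pair $(6,13)$, where $\sigma_1=1$ rather than $7$.

**Example 2.** Take $K=5$, $\rho=30$ and $d=1$. Then $\zeta_1=2$ and the pair is $(34,47)$. The vectors $w_2,\dots,w_6$ are $(3,2)$, $(4,3)$, $(7,5)$, $(11,8)$ and $(18,13)$. They give $P_j/m=102,141,238,376,612$, the values tabulated in [1].

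## V. Conclusion and Future Work

With the three corrections above, both design theorems of [1] follow from elementary arguments. The choice of up to four moduli reduces to a bound on a sum and to parity. The layered ranges are given by the vectors of the extended Euclidean algorithm.

Lemma 1 holds for any number of factors, so it may help to find explicit tables for $L\ge5$. As in [1], Theorem 2(ii) optimizes only within the Fibonacci-like family. We do not address optimality among all pairs with $K$ layers.

## Appendix A: Proof of Theorem 1

**Case $L=2$.** Feasibility forces $\Gamma_2>\Gamma_1\ge\lceil\rho\rceil$, and consecutive integers are coprime.

**Small $\rho$.** The least prime factors of $\Gamma_1,\dots,\Gamma_i$ are distinct and at most $\Gamma_i$. So $\Gamma_i$ is at least the $i$th prime. The tuples $(2,3,5)$ and $(2,3,5,7)$ attain these bounds, and they are feasible for $\rho\le6$ and $\rho\le30$, respectively.

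**Case $L=3$, $\rho>6$.** Here $b\ge4$ and $\rho>(b-2)(b-1)$. By Lemma 1, every feasible triple has $\Gamma_2\ge b$ and $\Gamma_1+\Gamma_2\ge2b-2$. Thus $\Gamma_3\ge b+1$, and equality is possible only for $(b-1,b,b+1)$ and $(b-2,b,b+1)$.

The first of these is feasible exactly when $b$ is even. For odd $b$, the second is feasible exactly when $(b-2)b\ge\rho$ and $3\nmid b+1$. If neither is feasible, then $b$ is odd and $\Gamma_3\ge b+2$. The feasible triple $(b,b+1,b+2)$ attains this bound.

**Case $L=4$, $\rho>30$.** We have $\rho>(b-3)(b-2)(b-1)$, by the minimality of $b$ or, for $b=5$, because $\rho>24$. By Lemma 1, every feasible quartet satisfies

$$\Gamma_3\ge b,\qquad \Gamma_1+\Gamma_2+\Gamma_3\ge3b-5. \tag{8}$$

It also has at most one even entry.

*1) Lower bounds.* Let $b$ be odd. If $\Gamma_4=b+1$, the other entries are odd, so their sum is at most $(b-4)+(b-2)+b=3b-6$. This contradicts (8). Hence $\Gamma_4\ge b+2$.

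Let $b$ be even, and suppose that $\Gamma_4\le b+2$. Then $(\Gamma_3,\Gamma_4)$ is $(b,b+1)$ or $(b+1,b+2)$. In both cases $\Gamma_1$ and $\Gamma_2$ are odd and at most $b-1$. By (8), their sum is at least $2b-5$ in the first case and at least $2b-6$ in the second. So $(\Gamma_1,\Gamma_2)$ is $(b-3,b-1)$ or, in the second case only, $(b-5,b-1)$. Hence

$$\text{for even }b,\text{ every feasible quartet other than }E_1,E_2,E_3\text{ has }\Gamma_4\ge b+3. \tag{9}$$

*2) Feasibility.* Each quartet in Table I has exactly one even entry. A prime shared by two entries is therefore an odd prime dividing their difference. This gives the last column of Table I.

The quartets $O_1,O_2,E_4,E_5$ always satisfy (3), because for them $\pi\ge(b-2)(b-1)b\ge\rho$. For the other three,

$$\pi(E_3)<\pi(E_1)<\pi(E_2), \tag{10}$$

where the first inequality holds because $\pi(E_1)-\pi(E_3)=(b-1)(b+5)$. All entries are at least $2$, except in $E_3$ for $b=6$. That quartet fails (3) anyway, since $35<60<\rho$.

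*3) The table.* For odd $b$, the quartet chosen in block A is feasible and has $\Gamma_4=b+2$, so it is optimal.

For even $b$, the last entries of $E_1,\dots,E_5$ are $b+1,\,b+2,\,b+2,\,b+3,\,b+3$, and at least one of $E_4,E_5$ is feasible. By (9), the first feasible quartet among $E_1,E_2,E_3$ is optimal. If there is none, each feasible quartet among $E_4,E_5$ is optimal.

Table II records this rule, using (10) and the congruences of Table I:

- In block B, both $E_1$ and $E_2$ satisfy (3). The first three rows test $E_1,E_2,E_3$ in turn. If all fail, then $3\mid b$, so $E_5$ is feasible.
- In block C, only $E_2$ among those three satisfies (3). Row C1 tests it, and the other rows choose a feasible quartet among $E_4,E_5$.
- In block D, none of the three satisfies (3). Rows D1 and D2 are the feasibility conditions for $E_4$ and $E_5$. $\blacksquare$

## Appendix B: Proof of Theorem 2

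The definition of $\zeta_d$ gives, for every $d\ge1$,

$$\rho\le\Gamma_1(d)<\rho+F_{d,K+1}. \tag{11}$$

We also have, for all $K\ge1$,

$$F_{d,K}\le F_{1,K+2}\quad(d\le3),\qquad F_{d,K+1}\ge2F_{1,K+1}\quad(d\ge4). \tag{12}$$

Indeed, all sides obey the Fibonacci recurrence in $K$, so it suffices to check $K=1,2$. There the first inequality reads $1\le3$ and $d+1\le5$, and the second reads $d+1\ge4$ and $d+2\ge6$.

### Part (i): Remainders and Ranges

For $d\le3$, (12) gives $F_{d,K}<\rho$, and so $\zeta_d\ge1$.

Now fix any $d$ with $\zeta=\zeta_d\ge1$, and write $f_k=F_{d,k}$. Since $1=f_1<f_2<\dots<f_{K+1}<\Gamma_1$, the equations

$$\Gamma_2=\Gamma_1+f_{K+1},\qquad \Gamma_1=\zeta f_{K+1}+f_K,\qquad f_{k+1}=f_k+f_{k-1}\quad(K\ge k\ge2)$$

are the successive divisions in (1). Hence $\sigma_j=f_{K+2-j}$ for $1\le j\le K+1$, and $\sigma_{K+1}=1$ shows that the pair is coprime. The quotients are $q_0=1$, $q_1=\zeta$, and $q_j=1$ for $2\le j\le K$.

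By (4), we get $w_1=(1,1)$, $w_2=(\zeta+1,\zeta)$, and $w_{j+1}=w_j+w_{j-1}$ for $2\le j\le K$. By Definition 2, this says

$$w_j=(F_{\zeta,j},\,F_{\zeta-1,j})\qquad(1\le j\le K+1).$$

By (5), the maximum in $H(w_{j+1})$ is attained in the first coordinate for odd $j$ and in the second for even $j$. Lemma 2 now gives (7), the value of $P_{K+1}$, and the recovery guarantee.

### Part (ii): Choice of the Seed

For $d\ge4$, (11) and (12) give

$$\Gamma_2(d)\ \ge\ \rho+F_{d,K+1}\ \ge\ \rho+2F_{1,K+1}\ >\ \Gamma_2(1).\qquad\blacksquare$$
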